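# Tight Bounds for Reward-Agnostic Exploration with Announced and Hidden Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-agnostic exploration, one period of interaction with an episodic Markov decision process must yield an $\epsilon$-optimal policy for each of $M$ reward functions. We determine the sample complexity of this problem up to universal constants. With $S$ states, $A$ actions, horizon $H$ and failure probability $\delta$, it is
$$\Theta\Big(\frac{SAH^3}{\epsilon^2}\log\frac M\delta\Big)\quad\text{if the rewards are announced before exploration,}$$
$$\Theta\Big(\frac{SAH^3}{\epsilon^2}\log\frac{SAHM}\delta\Big)\quad\text{if they stay hidden until it ends.}$$
The upper bounds hold for all $S,A,H,M$ and all $\epsilon\le1$, with no low-order term. The lower bounds hold for $\epsilon\le1/5$ and $M\le2^S$ under mild size conditions. For classes of polynomial size, this removes the term $S^2AH^4/\epsilon$ and two of the three logarithms from the bound of Ridel and Cohen (2026). It also removes the fourth power of a logarithm from the bound of Chen and Zhang (2026) for announced rewards.

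## 1 Introduction

A single environment often serves many tasks. The tasks share their dynamics, so exploring once should cost far less than exploring for each task separately. We ask exactly how many episodes are needed, and whether it helps to know the tasks beforehand.

**Reward-free exploration (RFE).** Jin et al. (2020) required the collected data to support every reward function. Ménard et al. (2021a) achieved this with $\widetilde O(S^2AH^3/\epsilon^2)$ episodes, and Ridel and Cohen (2026) gave a lower bound of the same order.

**Reward-agnostic exploration (RAE).** Zhang et al. (2020) showed that the cost becomes linear in $S$ when only $M$ fixed rewards matter. Li et al. (2024a) reached the leading term $\widetilde O(SAH^3/\epsilon^2)$, at the price of a large additive term. Ridel and Cohen (2026) reduced that term to $\widetilde O(S^2AH^4/\epsilon)$, which still dominates unless $\epsilon\lesssim1/(SH)$. None of these algorithms consults the rewards while exploring.

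Chen and Zhang (2026) removed the additive term when the rewards are known during exploration. They also proved a lower bound of order $SAH^3\log(M)/\epsilon^2$ for $\log M\le S$. Their two bounds differ by the fourth power of a logarithm.

**Rates without extra logarithms.** In bandits, median elimination avoids the logarithm that a union bound over arms would cost (Even-Dar et al., 2006). For MDPs with one known reward, Zamir et al. (2026) obtained $O(SAH^3\log(2/\delta)/\epsilon^2)$ when $\epsilon\le1/(S\log^2(eSAH))$ and $\delta\ge e^{-SAH}$.

**Additional related work.** Our proofs build on several known ideas.

- The division into exploration, estimation and planning follows Li et al. (2024a) and Ridel and Cohen (2026). Inverse counts as intrinsic rewards are taken from the latter, and Q-learning driven only by bonuses from Zhang et al. (2020).
- Correcting stale values with later samples is the idea behind the momentum of Ménard et al. (2021b).
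- We use the two-fold subsampling of Li et al. (2024b), and refine the doubling blocks and profile counting of Zhang et al. (2024).
- Chen and Zhang (2026) share one model among rewards and compare predicted with evaluated values. Zamir et al. (2026) control underestimation in an occupancy-weighted sense. We do both.

**Table 1.** Upper bounds for $\epsilon\le1$. Here $B=SAH^3/\epsilon^2$ and $L=\log(2/\delta)$. The second and third rows assume $M=\mathrm{poly}(S,A,H)$.

| Rewards | Paper | Episodes |
|---|---|---|
| Hidden | Zhang et al. (2020) | $\widetilde O(H^2B\log M)$ |
| Hidden | Li et al. (2024a) | $\widetilde O(B+S^4A^4H^6/\epsilon)$ |
| Hidden | Ridel and Cohen (2026) | $(B+S^2AH^4/\epsilon)\log^3\frac{SAH}{\epsilon\delta}$ |
| Hidden | **This paper (tight)** | $B\log\frac{SAHM}\delta$ |
| Announced, $M=1$ | Zamir et al. (2026) | $BL+H^2L^2/\epsilon^2+S^3AH^3L\log^4(eSAH)$ |
| Announced | Chen and Zhang (2026) | $B\log M\cdot\log^4\frac{SAH\log M}{\epsilon\delta}$ |
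| Announced | **This paper (tight)** | $B\log\frac M\delta$ |

**Our contributions.** First, we give an **algorithm** attaining both bold rows of Table 1. Second, we prove **matching lower bounds**. Together they show that hiding the rewards adds exactly $\log(SAH)$ to the confidence term, up to constants.

**Our focus.** We treat tabular time-inhomogeneous MDPs and do not optimize constants. We work with $\epsilon\le1$. For announced rewards and $\epsilon$ much larger than $1$, the bound of Chen and Zhang (2026) remains the better one.

## 2 Preliminaries

Let $D=SAH$. States carry their time step, and $x=(s,a,h)$ denotes a *triple*, with reward $r_x$ and next-state law $P_x$. We assume a fixed initial state $s_1$. Prepending a step that draws the initial state achieves this and at most doubles $H$.

A trajectory is written $x_1,\dots,x_H$, and $\mathbb E^\pi$ is expectation over a fresh trajectory of the policy $\pi$. The *occupancy* of a policy is the vector of its probabilities of visiting each triple. A mixture of policies draws one component per episode. We write $V_r^\pi$ and $V_r^\star$ for the value and the optimal value. All value functions vanish at step $H+1$.

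**Normalization.** In the upper bound proofs, rewards are divided by $H$, so values lie in $[0,1]$. We set
$$\alpha=\alpha_0\epsilon/H,\qquad\Lambda=\log(1/\alpha),$$
where $\alpha_0$ is a sufficiently small universal constant. In particular $H\alpha\le\alpha_0$. The letter $C$ denotes universal constants that do not depend on $\alpha_0$. It therefore suffices to find $C\alpha$-optimal policies.

For a function $f$ on states, let $\mathrm{Var}_xf$ be its variance under $P_x$, and put
$$\mathrm{Dev}_xf=P_x|f-P_xf|,\qquad\Psi_xf=\mathrm{Var}_xf+\frac{\mathrm{Dev}_xf}{\sqrt{H\Lambda}}.$$
For independent $Y,Y'\sim P_x$,
$$\int\mathrm{Var}_x\mathbf 1\{f>u\}\,du=\tfrac12\mathbb E|f(Y)-f(Y')|\le\mathrm{Dev}_xf.\tag{1}$$

**Lemma 2.1.** Let $\pi$ be a deterministic policy, and let $W$ take values in $[-1,1]$ and vanish at step $H+1$. Put $\Delta=2\,\mathbb E^\pi\sum_h(W(s_h)-P_{x_h}W)_+-W(s_1)$. Then
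$$\mathbb E^\pi\sum_h\mathrm{Var}_{x_h}W\le2\Delta,\qquad\mathbb E^\pi\sum_h\Psi_{x_h}W\le8(\Delta+\alpha^2).$$

The proof is in Appendix D.

**Concentration.** Let $|f|\le1$, $0<\lambda\le1/2$ and $Y\sim P$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\exp\big(\lambda[f(Y)-Pf-\lambda\mathrm{Var}_Pf]\big)\le1.\tag{2}$$
Consequently, if $\hat P$ is the empirical law of $n$ independent samples and $X=\pm(\hat P-P)f-\lambda\mathrm{Var}_Pf$, then
$$\mathbb P(X>b)\le e^{-\lambda nb},\qquad\mathbb E(X-b)_+\le\frac{e^{-\lambda nb}}{\lambda n}.\tag{3}$$
We also use the standard martingale Chernoff bounds. For adapted $X_t\in[0,b]$, each of the following holds for all $n$ with probability at least $1-e^{-z}$:
$$\sum_{t\le n}X_t\le2\sum_{t\le n}\mathbb E_{t-1}X_t+bz,\qquad\sum_{t\le n}\mathbb E_{t-1}X_t\le2\sum_{t\le n}X_t+2bz.\tag{4}$$

## 3 Problem Formulation and Main Results

An MDP and a class $\mathcal R$ of at most $M$ rewards with values in $[0,1]$ are fixed in advance. The learner knows $S,A,H,M,\epsilon,\delta$ and plays at most $K$ episodes, observing only states and actions. It then outputs policies $(\hat\pi_r)_{r\in\mathcal R}$. With probability at least $1-\delta$, these must satisfy
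$$V_r^\star(s_1)-V_r^{\hat\pi_r}(s_1)\le\epsilon\qquad\text{for all }r\in\mathcal R.$$
The class is *announced* if the learner sees it before the first episode. It is *hidden* if the learner sees it only after the last.

### 3.1 Main results

**Proposition 3.1.** For all $S,A,H,M\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm 1 succeeds with
$$K\le C'\,\frac{SAH^3}{\epsilon^2}\log\frac M\delta\quad\text{(announced)},\qquad K\le C'\,\frac{SAH^3}{\epsilon^2}\log\frac{SAHM}\delta\quad\text{(hidden)},$$
where $C'$ is universal. Its outputs are deterministic Markov policies.

For $1<\epsilon\le H$, one can run the algorithm at accuracy $1$. For polynomial $M$, the cost is then still of smaller order than the low-order term of Ridel and Cohen (2026).

**Proposition 3.2.** Let $S\ge8$, $A\ge2$, $H\ge8\log_2S$, $M\le2^S$, $\epsilon\le1/5$ and $\delta\le1/4$. In each of the two settings, every successful learner needs at least a universal constant times the corresponding bound of Proposition 3.1.

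### 3.2 Algorithm overview

The algorithm has a confidence parameter $\ell\ge\max\{1,\log M\}$. Each step uses $O(N)$ episodes, where
$$N=\lceil D\ell/\alpha^2\rceil.$$

> **Algorithm 1: Overall procedure**
> 1. **Exploration policy creation.** Run Algorithm 2 independently $\lceil\ell\rceil$ times. Let $\pi_{\rm exp}$ be the uniform mixture of the outputs.
> 2. **Dynamics estimation.** Play $\pi_{\rm exp}$ for $2N$ episodes. The first half sets a sample quota for each triple, and the second half supplies the samples.
> 3. **Policy estimation.** For a hidden class, plan in a penalized empirical model. For a small announced class, test and correct the plans with Algorithm 3.

### 3.3 Main idea: errors that need not be small everywhere

Intrinsic rewards depend on the data, and so do their value functions. Estimating a transition well for every possible value function costs a factor $S$. Our value functions only decrease, so we can estimate each decrease from samples that arrive after it. This replaces the factor $S$ by about $\sqrt H$, which is affordable.

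Inverse counts also sum to a logarithm. We cancel it by stopping at a time that is uniform on a logarithmic scale.

One logarithm remains, from the union bound over triples. Without that bound, some triples are estimated badly. Underestimates are harmless on average, since they matter only along $M$ fixed optimal policies. Overestimates attract the planner, but executing the plan then visits and corrects them. This last step requires the rewards, which explains the gap between the two settings.

## 4 Exploration policy creation

We first describe the estimator kept at one triple, with next-state law $P$. It receives functions $f_1\ge f_2\ge\cdots$ with values in $[0,1]$ and independent samples $Y_1,Y_2,\ldots\sim P$. For each $i$, the functions $(f_1,\dots,f_i)$ are independent of $(Y_i,Y_{i+1},\dots)$.

Let $L_i=6\log(i/\alpha)$. For a set $Z$ with empirical frequency $\hat p$ among $Y_{i-w+1},\dots,Y_i$, define
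$$I_{i,w}(Z)=\Big\{p\in[0,1]:|\hat p-p|\le\sqrt{2L_ip(1-p)/w}+L_i/w\Big\}.$$
For a level $u\in[0,1]$, put $Z_i=\{f_i>u\}$. With $v$ and $w$ ranging over $1,2,4,\dots$, set
$$U_i(u)=\Big(\min_{w\le i}\Big\{\max I_{i,w}(Z_{i-w+1})-\sum_{v<w}\min I_{i,v}(Z_{i-2v+1}\setminus Z_{i-v+1})\Big\}\Big)_+,\tag{5}$$
and $U_i=\int_0^1U_i(u)\,du$. The integrand is piecewise constant, so this is a finite sum.

> **Algorithm 2: One exploration run**
> 1. Set $c=\alpha^{-3/4}$, $T_0=\lceil cD/\alpha\rceil$, $T=\lceil D/\alpha^2\rceil$ and $Q\equiv1$.
> 2. For $t=1,\dots,T$:
>    - Let $V^t(s)=\max_aQ_{(s,a)}$, and play a deterministic greedy policy $\pi^t$.
>    - For each visited triple $x$, if this was its $i$-th visit, give its estimator $f_i=V^t$ and the observed next state $Y_i$. Set $Q_x\leftarrow\min\{Q_x,\ c/i+U_i\}$.
> 3. Draw $\tau\in\{T_0,\dots,T\}$ with $\mathbb P(\tau=t)\propto1/t$. Return the uniform mixture of $\pi^1,\dots,\pi^\tau$.

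For an occupancy $\nu$ and a trajectory, define $\Phi(\nu)=\min\{1,\frac\alpha D\sum_h1/\nu_{x_h}\}$, with $1/0=\infty$.

**Theorem 4.1.** Step 1 uses at most $4N$ episodes. Let $\nu$ be the occupancy of $\pi_{\rm exp}$. For each fixed deterministic policy $\pi$, with probability at least $1-e^{-\ell}$,
$$\mathbb E^\pi\Phi(\nu)\le C\alpha.$$

Thus the truncated sum of inverse occupancies has mean $O(SAH)$, with no logarithm. The proof rests on the following lemma. Both statements are proved in Appendix A.

**Lemma 4.2.** There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le\alpha^4$ such that, for all $n\ge1$ and $\lambda\in(0,1]$,
$$U_n\ge Pf_n-\Xi,\qquad\sum_{i\le n}(U_i-Pf_i)_+\le\lambda\sum_{i\le n}\mathrm{Dev}f_i+\frac C\lambda\log^4\frac n\alpha+\Xi.$$

## 5 Dynamics and Policy Estimation

Let $N'_x$ count the visits to $x$ in the first half of Step 2. Define the quota and the penalty
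$$m_x=\lfloor N'_x/4\rfloor,\qquad\beta_x=\min\{1,\ \ell/(\alpha m_x)\}.$$
Call $x$ *active* if $m_x\ge\ell/\alpha$. From the second half, keep the first $m_x$ transitions at each active triple. An active triple is *short* if fewer are available.

**Lemma 5.1.** (a) For each fixed deterministic $\pi$, with probability at least $1-2e^{-\ell}$, we have $\mathbb E^\pi\min\{1,\sum_h\beta_{x_h}\}\le C\alpha$.

(b) $\mathbb E\sum_{x\text{ short}}m_x\le De^{-\ell}$.

We always decide whether to keep a transition before seeing its outcome. Given Step 1 and the quotas, we may therefore assume that the kept transitions at an active $x$ are read from an infinite list of independent samples of $P_x$, with independent lists for different triples.

Cut this list into consecutive *blocks* $q=(x,j)$, $j\ge0$, of length $n_q=2^jm_x$. Let $\hat P_q$ be the empirical law of a block. We write $P_q,\mathrm{Var}_q,\Psi_q,\beta_q$ for the quantities of its triple.

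Let $G=\lceil H/\alpha\rceil$. The map $\mathrm{rd}$ clips to $[0,1]$ and then rounds down to a multiple of $1/G$. For a reward $r$ and a set $\mathcal B$ of blocks, define by backward induction
$$Q_x^{r,\mathcal B}=\mathrm{rd}\Big(r_x-2\beta_x+\inf_{j:(x,j)\in\mathcal B}\hat P_{x,j}V^{r,\mathcal B}\Big),\qquad V^{r,\mathcal B}(s)=\max_aQ^{r,\mathcal B}_{(s,a)}.\tag{6}$$
Here $\inf\emptyset=\infty$, and inactive triples have $Q_x^{r,\mathcal B}=0$ instead.

Two properties follow by induction. The values can only decrease when $\mathcal B$ grows. For fixed $\mathcal B$, the values at step $h+1$ depend only on the lists at steps $h+1,\dots,H$.

**Lemma 5.2.** For each fixed $r$, with probability at least $1-4e^{-\ell}$, all sets $\mathcal B$ satisfy $V^{r,\mathcal B}(s_1)\ge V_r^\star(s_1)-C\alpha$.

Let $\mathcal B_0=\{(x,0):x\text{ active}\}$. These blocks are available after Step 2 unless a triple is short, in which case the hidden-class algorithm outputs arbitrary policies.

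**Theorem 5.3 (Hidden class).** With probability at least $1-6DMe^{-\ell}$, no triple is short and, for every $r\in\mathcal R$, the greedy policy of $Q^{r,\mathcal B_0}$ is $C\alpha$-optimal.

For an announced class we continue as follows. The universal constant $C_1$ is fixed in Appendix B.4.

> **Algorithm 3: Test and correct**
>
> Play at most $2M$ rounds, each of $n=\lceil N/M\rceil$ episodes. In each round:
> 1. Take an unfinished reward $r$. Stop if there is none.
> 2. In episode $t$, let $\mathcal B^t$ be the set of blocks completed so far. Put $Q^t=Q^{r,\mathcal B^t}$ and $V^t=V^{r,\mathcal B^t}$, and play a deterministic greedy policy $\pi^t$. Keep the transition at $x$ if and only if $Q_x^t>0$. Compute the return $R_t$ under $r$.
> 3. The round *passes* if its average of $V^t(s_1)-R_t$ is at most $(C_1+1)\alpha$. In that case $r$ is finished.
>
> Finally, for each finished $r$, draw $\lceil2\ell\rceil$ policies independently and uniformly from its passing round. Evaluate each on $\lceil\ell/\alpha^2\rceil$ new episodes and output the best.

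**Theorem 5.4 (Announced class).** If $M\ell\le D$, Algorithm 3 uses at most $10N$ episodes. With probability at least $1-CMe^{-\ell}$, it outputs a $C\alpha$-optimal policy for every $r\in\mathcal R$.

The difficulty is that $\mathcal B^t$ depends on the samples. A union bound over all orders of completion would bring back a factor $\log D$. The next lemma avoids it.

Call a set $\mathcal Q$ of blocks *admissible* if it consists of an initial run of blocks from each list and has total length at most $5NH$. Fix $\eta=1/150$.

**Lemma 5.5.** With probability at least $1-e^{-\ell}$, the following holds for every admissible $\mathcal Q$. Choose, for each $q\in\mathcal Q$, a reward $r_q\in\mathcal R$ and a set $\mathcal B_q\subseteq\mathcal Q$, so that these sets form a chain under inclusion. Then the functions $f_q=V^{r_q,\mathcal B_q}-V^\star_{r_q}$ satisfy
$$\sum_{q\in\mathcal Q}n_q\big[(\hat P_q-P_q)f_q-\eta\Psi_qf_q\big]_+\le\frac{\eta\ell}\alpha\max\{D,|\mathcal Q|\}.$$

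All statements of this section are proved in Appendix B.

**Proof of Proposition 3.1.** For a hidden class, apply Theorem 5.3 with $\ell=\log(6DM/\delta)$. For an announced class, put $\ell=\log(CM/\delta)$. If $M\ell\le D$, apply Theorem 5.4. Otherwise $\log D\le2\ell$, and the hidden-class algorithm already has the claimed cost. Finally, take $\alpha_0$ small enough that $C\alpha\le\epsilon/H$. ∎

## 6 Lower bounds for reward-agnostic exploration

We use a tree with nearly uniform exits, as in Jin et al. (2020). It is preceded by a waiting state, as in Domingues et al. (2021) and Ridel and Cohen (2026). Chen and Zhang (2026) adapt the same construction for their $\log M$ bound. It creates $\Omega(SAH)$ arms, of which an episode can try only one.

For announced rewards, each reward asks a separate question about the arms, and all answers must be right. This costs $\log(M/\delta)$.

The additional $\log(SAH)$ comes from a single hidden reward that cancels the advantage of every good arm but one. Exploration cannot favor the exceptional arm, because only the reward distinguishes it. The learner must therefore measure a typical good arm well enough to pick it out later from $\Omega(SAH)$ alternatives. Appendix C gives the proof.

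## 7 Conclusion

In the range of Proposition 3.2, reward-agnostic exploration has no burn-in, and its dependence on all six parameters is now known up to constants. Knowing the rewards in advance changes the order of the cost only when $\log(M/\delta)=o(\log(SAH))$. Whether the same exact rates hold for all $1<\epsilon\le H$ is not settled here.

## A Omitted details for Section 4

### A.1 Proof of Lemma 4.2

Call $(i,u)$ *bad* if one of the at most $2i$ confidence sets in (5) misses the probability it estimates. Each set of states is independent of the window used to test it. Bernstein's inequality therefore bounds the probability of being bad by $4i(\alpha/i)^6$.

Put $\Xi=\sum_i\int_0^1\mathbf 1\{(i,u)\text{ bad}\}\,du$, so that $\mathbb E\Xi\le\alpha^4$. Taking $w=1$ in (5) shows $U_i(u)\in[0,1]$. Hence bad pairs contribute at most $\Xi$ to either claim.

Fix $u$ and write $p_i=P(Z_i)$. The sets $Z_i$ are nested, and
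$$p_i=p_{i-w+1}-\sum_{v<w}(p_{i-2v+1}-p_{i-v+1}).$$
Thus $U_i(u)\ge p_i$ unless $(i,u)$ is bad. Integrating over $u$ gives the first claim.

Fix $n$ and put $L=L_n$. If a confidence set with window $w$ contains $p$, each of its points $p'$ is within $C(\sqrt{Lp(1-p)/w}+L/w)$ of $p$. This follows from $p'(1-p')\le p(1-p)+|p'-p|$. Its minimum is nonnegative, and is therefore within $C\sqrt{Lp/w}$ of $p$. So for every $i\le n$ that is not bad, and every $w\le i$,
$$U_i(u)-p_i\le C\Bigg(\sqrt{\frac{Lp_{i-w+1}(1-p_{i-w+1})}w}+\frac Lw+\sum_{v<w}\sqrt{\frac{L(p_{i-2v+1}-p_{i-v+1})}v}\Bigg).\tag{7}$$

Let $\rho_i$ be the least integer power of $2$ that is at least $\max\{\min(p_i,1-p_i),1/n\}$. Then $\rho_i\le4p_i(1-p_i)+2/n$. Group the indices $i\le n$ by $\rho_i$ and by whether $p_i>1/2$. Since $p_i$ is monotone, this gives $O(L)$ intervals. On an interval $J$ with value $\rho$, we have $p_i(1-p_i)\le\rho$, and $p_i$ varies by at most $\rho$.

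For $i\in J$, use the largest $w$ with $i-w+1\in J$. The first two terms of (7) sum over $J$ to $O(\sqrt{L\rho|J|}+L^2)$. For each $v$, the differences in the third term sum to at most $v\rho$. By Cauchy–Schwarz, this $v$ contributes at most $\sqrt{L\rho|J|}$. There are $O(L)$ values of $v$, so $J$ contributes at most
$$CL\sqrt{L\rho|J|}+CL^2\le\tfrac\lambda4\rho|J|+CL^3/\lambda.$$
Summing over the intervals gives $\lambda\sum_ip_i(1-p_i)+CL^4/\lambda$. Integrate over $u$ and apply (1). ∎

### A.2 Proof of Theorem 4.1

The cost is $\lceil\ell\rceil T\le4N$. We first analyze one run.

Draw the next states of each triple in advance. The function given to its estimator at the $i$-th visit is determined before $Y_i$ is read. If that visit never occurs, set $f_i=0$. Lemma 4.2 then applies and gives a variable $\Xi_x$ for each triple.

**The predicted values are small.** Let $Q^t$ be the table during episode $t$. Put
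$$e_x^t=(Q_x^t-P_xV^t)_+,\qquad E^t=\mathbb E^{\pi^t}\sum_he^t_{x_h},\qquad\mathcal E=\mathbb E\sum_tE^t.$$
Telescoping gives $V^t(s_1)\le E^t$.

At the first visit to $x$ we have $e_x^t\le1$. At visit $i+1$,
$$e_x^t\le c/i+(U_i-P_xf_i)_++P_x(f_i-f_{i+1}).$$
The last terms sum to at most $1$. If $x$ has $n_x$ visits, Lemma 4.2 bounds their total error by
$$2+c\big(1+\log(1+n_x)\big)+\frac C\lambda\log^4\frac{1+n_x}\alpha+\Xi_x+\lambda\sum_{i\le n_x}\mathrm{Dev}_xf_i.$$
Both logarithmic terms are concave in $n_x$, and the average of $n_x$ over triples is $TH/D\le2\alpha^{-3}$. Lemma 2.1 gives $\mathbb E^{\pi^t}\sum_h\mathrm{Dev}_{x_h}V^t\le8\sqrt{H\Lambda}(2E^t+\alpha^2)$.

Sum over $x$, take expectations, and choose $\lambda=1/(32\sqrt{H\Lambda})$. We get
$$\mathcal E\le CD(c\Lambda+\sqrt H\Lambda^{9/2})+\mathcal E/2+T\alpha^2.$$
Since $\sqrt H\Lambda^{7/2}\le C\alpha^{-3/4}=Cc$, it follows that
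$$\mathbb E\sum_tV^t(s_1)\le\mathcal E\le CcD\Lambda.\tag{8}$$

**Small predicted values imply coverage.** Let $n_x^t$ count the visits to $x$ before episode $t$. The functions $V^t$ decrease, so Lemma 4.2 gives
$$Q_x^t\ge\min\{1,\ c/n_x^t+P_xV^t\}-\Xi_x.$$
Backward induction along $\pi$, using concavity of $\min\{1,\cdot\}$, yields
$$V^t(s_1)\ge\mathbb E^\pi\min\Big\{1,\sum_h\frac c{n^t_{x_h}}\Big\}-\mathbb E^\pi\sum_h\Xi_{x_h}.$$
Because $\pi$ is fixed, the last term has mean at most $H\alpha^4$.

Let $\nu^t$ be the average occupancy of $\pi^1,\dots,\pi^t$. By (4), each $x$ satisfies $n_x^t\le2t\nu_x^t+c$ except with probability $e^{-c}$. In that case $c/n_x^t\ge\frac13\min\{1,c/(t\nu_x^t)\}$. Put $g^t=\mathbb E^\pi\min\{1,\sum_hc/(t\nu^t_{x_h})\}$. By (8),
$$\sum_t\mathbb Eg^t\le3(\mathcal E+TH\alpha^4)+THe^{-c}\le CcD\Lambda.$$

**The random time removes the logarithm.** For $t\ge T_0$ we have $\alpha t/(cD)\ge1$, so $\mathbb E^\pi\Phi(\nu^t)\le\frac{\alpha t}{cD}g^t$. Also $\sum_{t=T_0}^T1/t\ge\Lambda/5$. Therefore
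$$\mathbb E\,\mathbb E^\pi\Phi(\nu^\tau)\le\sum_{t\ge T_0}\frac5{t\Lambda}\cdot\frac{\alpha t}{cD}\,\mathbb Eg^t\le C\alpha.$$

**Combining the runs.** Let $\nu^{(1)},\dots,\nu^{(R)}$ be the output occupancies, where $R=\lceil\ell\rceil$. Call run $k$ *good* if $\mathbb E^\pi\Phi(\nu^{(k)})\le e^4C\alpha$. By Markov's inequality and independence, at least half the runs are good, except with probability $2^Re^{-2R}\le e^{-\ell}$.

Fix a trajectory, and let $\bar\Phi$ be the average of $\Phi(\nu^{(k)})$ over the good runs. At least $R/4$ runs have $\Phi(\nu^{(k)})\le2\bar\Phi$. If $\bar\Phi<1/2$, the truncation in $\Phi$ is inactive for these runs. By convexity, $1/\nu_x$ is at most four times their average of $1/\nu_x^{(k)}$. Hence $\Phi(\nu)\le8\bar\Phi$, which is also true when $\bar\Phi\ge1/2$. Apply $\mathbb E^\pi$. ∎

## B Omitted details for Section 5

### B.1 Proof of Lemma 5.1

Given Step 1, the counts of $x$ in the two halves are independent binomials with mean $N\nu_x$.

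(a) The inequality $\beta_x\le16\ell/(\alpha N\nu_x)$ is trivial if $N\nu_x\le16\ell/\alpha$. Otherwise it follows from $N'_x\ge N\nu_x/2$, which fails with probability at most $e^{-2\ell/\alpha}$.

The probability that $\pi$ visits a triple violating this inequality thus has mean at most $He^{-2\ell/\alpha}\le\alpha e^{-\ell}$. It is at most $\alpha$ except with probability $e^{-\ell}$. On all other trajectories, $\min\{1,\sum_h\beta_{x_h}\}\le16\Phi(\nu)$. Apply Theorem 4.1.

(b) If $x$ is short and $m_x=k$, the first count is at least $4k$ and the second is below $k$. Apply Chernoff's bound to the first if $N\nu_x\le2k$, and to the second otherwise. Either way the probability is at most $e^{-k/4}$. Finally, $\sum_{k\ge\ell/\alpha}ke^{-k/4}\le e^{-\ell}$. ∎

### B.2 Proof of Lemma 5.2

By monotonicity, it suffices to treat the function $V$ obtained from the set of all blocks. Let $\pi$ be a deterministic optimal policy for $r$. Condition on Step 1 and on quotas for which Lemma 5.1(a) holds, and call its bound $\gamma=C\alpha$.

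Let $\sigma$ be the first step at which the running sum of $\beta_{x_h}$ reaches $1$, or $H+1$ if there is none. Triples before $\sigma$ are active, and
$$\mathbb P^\pi(\sigma\le H)\le\gamma,\qquad\mathbb E^\pi\sum_{h<\sigma}\beta_{x_h}\le\gamma.$$

For active $x$, put $\zeta_x=\sup_j[(P_x-\hat P_{x,j})V-\alpha\mathrm{Var}_xV-\beta_x]_+$. The next-step values are independent of the list of $x$, so (3) gives
$$\mathbb E\zeta_x\le\sum_{j\ge0}\frac{e^{-2^j\ell}}{\alpha2^jm_x}\le2e^{-\ell}\beta_x.$$
Hence $\mathbb E^\pi\sum_{h<\sigma}\zeta_{x_h}\le\gamma$, except with probability $2e^{-\ell}$.

By induction $V\le(H-h+1)/H$ at step $h$, so (6) never clips from above. For $h<\sigma$ we get
$$V(s_h)\ge r_{x_h}+P_{x_h}V-g_{x_h},\qquad g_x=\alpha\mathrm{Var}_xV+3\beta_x+\zeta_x+1/G.\tag{9}$$
Let $\bar g=\mathbb E^\pi\sum_{h<\sigma}g_{x_h}$ and $v=\mathbb E^\pi\sum_{h<\sigma}\mathrm{Var}_{x_h}V$. Then $\bar g\le\alpha v+4\gamma+\alpha$.

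The function $U=1-V$ satisfies $U(s_h)\le P_{x_h}U+g_{x_h}$ before $\sigma$. Telescoping $U^2$ gives
$$v\le1+\mathbb E^\pi\sum_{h<\sigma}\big[U(s_h)^2-(P_{x_h}U)^2\big]\le1+2\bar g.$$
Thus $\bar g\le C\alpha$. Summing (9) yields $V(s_1)\ge V_r^\star(s_1)-\gamma-\bar g$. ∎

### B.3 Proof of Theorem 5.3

By Lemma 5.1(b), a short triple exists with probability at most $De^{-\ell}$. Fix $r$, and put $V=V^{r,\mathcal B_0}$. By (3), except with probability $De^{-\ell}$, all active $x$ satisfy $(\hat P_{x,0}-P_x)V\le\alpha\mathrm{Var}_xV+\beta_x$.

Along the greedy policy $\hat\pi$ we then have
$$V(s_h)-P_{x_h}V\le r_{x_h}+\alpha\mathrm{Var}_{x_h}V,$$
which is trivially true where $V(s_h)=0$. By Lemma 2.1, $v=\mathbb E^{\hat\pi}\sum_h\mathrm{Var}_{x_h}V$ satisfies $v\le4(1+\alpha v)$, so $v\le8$. Summing the display gives $V_r^{\hat\pi}(s_1)\ge V(s_1)-8\alpha$. Apply Lemma 5.2 and a union bound over $r$. ∎

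### B.4 Proof of Theorem 5.4

The rounds use at most $2Mn\le4N$ episodes. The evaluations use at most $6M\ell^2/\alpha^2\le6N$.

**The good event.** Put $\zeta_q^r=[(\hat P_q-P_q)V_r^\star-\alpha\mathrm{Var}_qV_r^\star-\beta_q]_+$. By (3), $\mathbb E\sum_{q,r}n_q\zeta_q^r\le2MDe^{-\ell}/\alpha$. So except with probability $CMe^{-\ell}$, Lemma 5.2 holds for all $r\in\mathcal R$, Lemma 5.5 holds, and
$$\sum_{q,r}n_q\zeta_q^r\le D/\alpha,\qquad\sum_{x\text{ short}}m_x\le D.$$
We also include in this event the four applications of (4) below, each with $z=\ell$.

**One episode.** Let $r$ be the reward of episode $t$. Define
$$b_x^t=\beta_x\mathbf 1\{Q_x^t>0\},\qquad e_x^t=(Q_x^t-r_x-P_xV^t+b_x^t)_+,\qquad W^t=V^t-V_r^\star.$$
Let $E^t$ and $B^t$ be the expected sums of $e^t$ and $b^t$ along $\pi^t$. Lemma 5.2 and telescoping give
$$-C\alpha\le V^t(s_1)-V_r^{\pi^t}(s_1)\le E^t-B^t.\tag{10}$$
Along $\pi^t$ we have $W^t(s_h)-P_{x_h}W^t\le e^t_{x_h}$, and $W^t(s_1)\ge-C\alpha$. Also $V_r^\star(s_h)\ge P_{x_h}V_r^\star$. From (10) and Lemma 2.1,
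$$B^t\le E^t+C\alpha,\qquad\mathbb E^{\pi^t}\sum_h\Psi_{x_h}W^t\le16E^t+C\alpha,\qquad\mathbb E^{\pi^t}\sum_h\mathrm{Var}_{x_h}V_r^\star\le2.\tag{11}$$

**All episodes.** Put $\mathcal E=\sum_tE^t$. Let $\hat E,\hat B,\hat\Psi,\hat v$ be the sums of $e_x^t$, $b_x^t$, $\Psi_xW^t$ and $\mathrm{Var}_xV_r^\star$ over the visits actually made in the rounds. Each episode contributes at most $2H$ to each sum, and $H\ell\le\alpha N$. By (4) and (11),
$$\mathcal E\le2\hat E+C\alpha N,\quad\hat B\le2\mathcal E+C\alpha N,\quad\hat\Psi\le32\mathcal E+C\alpha N,\quad\hat v\le CN.\tag{12}$$

Let $\mathcal Q$ be the set of blocks completed at the end. It is admissible. Every block $(x,j)$ with $j\ge1$ is filled during the rounds, and so adds at least $m_x\beta_x=\ell/\alpha$ to $\hat B$. Hence $|\mathcal Q|\le D+\alpha\hat B/\ell$.

Put $\xi_q=\max_t[(\hat P_q-P_q)W^t-\eta\Psi_qW^t]_+$. The sets $\mathcal B^t$ form a chain, so Lemma 5.5 gives
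$$\sum_{q\in\mathcal Q}n_q\xi_q\le\eta D\ell/\alpha+\eta\hat B.$$

We now bound $\hat E$. A visit with $Q_x^t=0$ has $e_x^t=0$. Kept visits to triples with no completed block contribute at most $2\sum_{x\text{ short}}m_x\le2D$. At any other visit, let $q$ be the latest completed block of $x$. By (6),
$$e_x^t\le[(\hat P_q-P_x)V^t-\beta_x]_+\le\alpha\mathrm{Var}_xV_r^\star+\zeta_q^r+\eta\Psi_xW^t+\xi_q.$$
A block $q$ is the latest one for at most $2n_q$ kept visits. Since $D\ell/\alpha\le\alpha N$,
$$\hat E\le C\alpha N+\alpha\hat v+\eta\hat\Psi+2\eta\hat B.$$
With (12), this gives $\mathcal E\le C\alpha N+72\eta\mathcal E$. Therefore $\mathcal E\le C_1\alpha N$ for a universal $C_1$. The argument did not use the rule for passing a round, so it defines $C_1$ without circularity.

**The tests.** We have $n\ge\ell/\alpha^2$. By Azuma's inequality, except with probability $4Me^{-\ell}$, the averages of $R_t$ and $V_r^{\pi^t}(s_1)$ differ by at most $\alpha$ in every round. By (10), a failed round then contributes more than $C_1\alpha n\ge C_1\alpha N/M$ to $\mathcal E$. So fewer than $M$ rounds fail, and all rewards finish.

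By Lemma 5.2, the policies of a passing round have average suboptimality at most $C\alpha$. At least half of them are thus $2C\alpha$-optimal, and the draws miss all of these with probability at most $e^{-\ell}$. By Hoeffding's inequality, all evaluations for one reward are accurate to within $\alpha$, except with probability $2\lceil2\ell\rceil e^{-2\ell}\le3e^{-\ell}$. A union bound over rewards finishes the proof. ∎

### B.5 Proof of Lemma 5.5

We use a ghost-sample argument (Vapnik and Chervonenkis, 1971) that respects the order of the time steps. We then count patterns one step at a time, as Bartlett et al. (1998) do for layered networks.

Condition on Step 1 and the quotas. Fix an admissible $\mathcal Q$ and put $w=\max\{D,|\mathcal Q|\}$. At most $\binom{w+D}D\le4^w$ admissible sets have a given $w$. It therefore suffices to prove the claim for $\mathcal Q$ with failure probability $e^{-z}$, where $z=\ell+3w$.

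**Symmetrization.** Let $k=\lceil5NH/D\rceil\le C\ell\alpha^{-3}$. Generate each sample of a block $q\in\mathcal Q$ by drawing $k$ independent *candidates* from $P_q$ and picking one with an independent uniform *selector*. There are at most $kD$ samples and at most $k^2w$ candidates.

Consider a finite family $(g_q^\theta)_{q\in\mathcal Q}$, $\theta\in\Theta$, of $[-1,1]$-valued functions determined by the samples. Given the candidates, a *code* assigns values in $[-1,1]$ to the candidates of each block. The values for a block may depend on selectors only at strictly later time steps.

Say that the family has *complexity* $\kappa$ if, for every outcome of the candidates, there is a set of at most $e^\kappa$ codes with the following property. For all selectors and all $\theta$, one of these codes agrees with $g_q^\theta$ on the candidates of $q$, for every $q$.

**Lemma B.1.** For a family of complexity $\kappa$ and $0<\lambda\le1/2$, with probability at least $1-e^{-z}$,
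$$\max_\theta\sum_qn_q\big[(\hat P_q-P_q)g_q^\theta-\lambda\mathrm{Var}_qg_q^\theta\big]\le\frac{\kappa+z}\lambda+4D.$$

*Proof.* Call the sum $\Gamma^\theta$. It has one term $g(Y)-Pg-\lambda\mathrm{Var}_Pg$ for each sample $Y$. Form $\tilde\Gamma^\theta$ by replacing $P$ in each term with the uniform law $\tilde P$ on that sample's candidates.

Given all samples, $g$ is fixed and the unselected candidates are independent draws from $P$. So the conditional mean of $\tilde Pg$ is within $2/k$ of $Pg$. The conditional mean of $\mathrm{Var}_{\tilde P}g\le\tilde P(g-Pg)^2$ is at most $\mathrm{Var}_Pg+4/k$. Hence
$$\Gamma^\theta\le\mathbb E[\tilde\Gamma^\theta\mid\text{samples}]+4D.$$

Now condition on the candidates, fix a code, and reveal the selectors from step $H$ down to step $1$. By (2), the sum $\tilde\Gamma$ formed from this code has $\mathbb Ee^{\lambda\tilde\Gamma}\le1$. Summing over codes gives $\mathbb E\exp(\lambda\max_\theta\tilde\Gamma^\theta)\le e^\kappa$. Apply Jensen's inequality and then Markov's. ∎

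**Counting comparisons.** Fix at most $pw$ pairs among at most $2w$ items. As the total order on the items varies, the comparisons of these pairs have at most
$$(1+p)^{2w}\tag{13}$$
outcomes. Indeed, an outcome is an acyclic orientation of a graph. It is determined by its out-degrees, as one sees by repeatedly removing a sink. So there are at most $\prod_v(1+\deg v)$ outcomes, and the AM–GM inequality gives (13).

**Case 1: $\ell\le\Lambda/4$.** Let $\theta$ consist of a subset of $\mathcal Q$ and a total order on the union of $\mathcal Q$ and the states at steps $2,\dots,H+1$. For $q$ in the subset, let $g_q^\theta$ be the indicator of the states that come after $q$. For other $q$, let it be zero.

The values on candidates are determined by the subset and by at most $k^2w$ comparisons. They do not depend on the selectors. By (13), this family has complexity $Cw\Lambda$. Apply Lemma B.1 with $\lambda=\eta/\sqrt{H\Lambda}$.

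Fix a reward $r$ and a level $u\in[-1,1]$. By monotonicity of (6), the sets $\{f_q>u\}$ with $r_q=r$ form a chain. Their indicators therefore arise from a single order. Choosing the subset of blocks with positive terms, we obtain
$$\sum_{q:r_q=r}n_q\big[(\hat P_q-P_q)\mathbf 1\{f_q>u\}-\lambda\mathrm{Var}_q\mathbf 1\{f_q>u\}\big]_+\le Cw\Lambda/\lambda.$$
Integrate over $u$, use (1), and sum over the at most $e^\ell\le\alpha^{-1/4}$ rewards. Since $\lambda\mathrm{Dev}\le\eta\Psi$, the sum in Lemma 5.5 is at most
$$C\alpha^{-1/4}w\sqrt H\Lambda^{3/2}\le Cw\alpha^{-3/4}\Lambda^{3/2}\le\eta w/\alpha$$
for small $\alpha_0$.

**Case 2: $\ell>\Lambda/4$.** Give each block of $\mathcal Q$ a *completion label* and a *query label*. Let $\theta$ consist of a total order on these labels and, for each $q$, either a reward $r_q$ or the symbol "omit". Let $\mathcal B_q$ be the set of blocks whose completion label precedes the query label of $q$. Every chain arises in this way. Put $g_q^\theta=f_q$, or zero if $q$ is omitted.

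We claim that this family has complexity $CwH\ell$. Lemma B.1 with $\lambda=\eta$ then bounds the sum in Lemma 5.5 by $CwH\ell\le C\alpha_0w\ell/\alpha$, which suffices.

To prove the claim, move along the order and add each block to $\mathcal B$ at its completion label. All values in (6) decrease along the way. For each reward, each state or triple, and each $u\in\{1/G,\dots,1\}$, define the *fall time* as the label at which the value first drops below $u$. It is $-\infty$ if the value starts below $u$, and $+\infty$ if it never drops below $u$. At step $H+1$, all fall times are $-\infty$.

Suppose we know which label is each fall time of each state at step $h+1$. We process step $h$ in three stages.

1. *Queries.* For each block at step $h$, compare its query label with the fall times of its candidates. This determines $f_q$ on those candidates, without using the selectors at step $h$.
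2. *Triples.* For a triple $x$ at step $h$, form an input list. It consists of $\pm\infty$, the completion labels of the blocks of $x$, and all fall times of their candidates. Given the selectors of $x$, the order of this list determines the at most $MG$ fall times of $x$. Each of them belongs to the list.
3. *States.* For a state at step $h$, the input list consists of the fall times of its triples. Again the order of the list determines the fall times of the state, and they belong to the list.

Put $F=6MGk^2$. In the present case, $\log F\le C\ell$. Stage 1 makes at most $Fw$ comparisons. In each of stages 2 and 3, the lists have total length at most $Fw$, counted with repetitions. We treat long and short lists differently.

- For a list of length $\phi>F^4$, record the positions of its outputs directly. There are at most $\phi^{MG}\le e^{F\sqrt\phi}\le e^{\phi/F}$ choices. All long lists together have at most $e^w$ choices.
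- For the remaining lists, compare all pairs within each list. There are at most $F^5w$ such pairs, and comparisons with $\pm\infty$ are known. By (13), there are at most $(1+F^5)^{2w}$ outcomes.

So, given the previous stages, each stage has at most $e^{Cw\ell}$ outcomes. Number them by a fixed rule.

A code lists the choice of reward or "omit" for each block, followed by the $3H$ outcome numbers. It is decoded stage by stage, and assigns zero from then on if a number is out of range. The values it assigns at step $h$ use only selectors at later steps. For any selectors and any $\theta$, the true outcomes give a code that agrees with $g^\theta$. There are at most $(M+1)^we^{CwH\ell}$ codes, which proves the claim. ∎

## C Reward-agnostic exploration lower bounds

In this appendix, rewards take values in $[0,1]$.

### C.1 The construction

Let $n$ be the power of two in $(S/8,S/4]$. The MDP has an initial waiting state, a deterministic binary tree with $n$ leaves, and $2n$ absorbing states $(i,\pm)$. In the waiting state, action $1$ stays and every other action moves to the root. In the tree, action $1$ goes left and the others go right.

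An *arm* is a triple (leaf, action, $h$) with $\log_2n+2\le h\le H/2$. The number $d$ of arms is at least $nAH/4\ge\max\{24,D/32\}$. Put $H'=\lceil H/2\rceil$ and $\gamma=10\epsilon/H'\le1/2$. An instance $\theta$ gives each arm a vector $\theta_x\in[-1,1]^n$, and
$$P_x(i,\pm)=\frac{1\pm\gamma\theta_{x,i}}{2n}.$$
At other steps, leaves move uniformly to the absorbing states. The KL divergence between any two arm laws is at most their $\chi^2$ divergence, hence at most $8\gamma^2$.

A reward is specified by $v\in\{\pm1\}^n$, bonuses $b_x\in[0,1]$ and a number $b_0\in[0,2]$. Arm $x$ pays $b_x$. At each of the last $H'$ steps, state $(i,\pm)$ pays $(1\pm v_i)/2$ and the waiting state pays $1/2+b_0/H'$. All other rewards are zero.

Subtract $H'/2$ from all returns. Playing arm $x$ is then worth
$$b_x+5\epsilon\langle\theta_x,v\rangle/n.$$
Playing no arm is worth at most $b_0$, and waiting forever attains this. Say that a policy *chooses* one of these options if it takes it with probability above $1/2$. This notion does not depend on $\theta$. If one option beats all others by more than $2\epsilon$, every $\epsilon$-optimal policy chooses it.

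**Lemma C.1.** Let $(\theta,\theta')$ be a random pair of instances that differ only at an arm $X$, with $\mathbb P(X=x\mid\theta)\le4/d$ for all $x$. For each pair, let $\mathcal A$ be an event determined by the learner's history and randomness. If $\mathbb P_\theta(\mathcal A)\ge3/4$ always, and $\mathbb E\,\mathbb P_{\theta'}(\mathcal A)\le p\le1/4$, then
$$K\ge\frac{d\log(1/p)}{128\gamma^2}=\Omega\Big(\frac{SAH^3}{\epsilon^2}\log\frac1p\Big).$$

*Proof.* An episode plays at most one arm. By the chain rule, $\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le8\gamma^2\cdot4K/d$. Data processing and Jensen's inequality bound the same quantity below by $\frac34\log(1/p)-\log2\ge\frac14\log(1/p)$. ∎

### C.2 Announced classes

Take $b_0=1+2.75\epsilon$ and bonuses in $\{0,1\}$. Recall that $5\epsilon\le1$. An arm with bonus $1$ and $\theta_x=v$ beats waiting by $2.25\epsilon$. An arm with bonus $0$, or with $\langle\theta_x,v\rangle\le n/10$, loses to waiting by at least $2.25\epsilon$.

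**Case $M<d^2$.** Let $g=\min\{M,d\}$, and form $g$ disjoint groups of $\lfloor d/g\rfloor$ arms. Reward $j$ has $v=\mathbf 1$ and bonus $1$ exactly on group $j$. Each arm will be either *marked* ($\theta_x=\mathbf 1$) or unmarked ($\theta_x=0$), with at most one mark per group. Successful outputs reveal exactly which groups contain a mark.

To draw $\theta$, choose $\lfloor g/2\rfloor$ groups uniformly and mark a uniform arm in each. To obtain $\theta'$, also mark a uniform arm $X$ of the remaining groups. These groups contain at least $d/4$ arms. Let $\mathcal A$ be the event that the outputs indicate exactly the marked groups of $\theta$.

Given $\theta'$, the instance $\theta$ is uniform over $\lfloor g/2\rfloor+1\ge\sqrt g$ possibilities. Their events $\mathcal A$ are disjoint, and each is a failure under $\theta'$. So Lemma C.1 applies with $p=\delta/\sqrt g$. Since $g\ge\sqrt M$, we have $\log(1/p)=\Omega(\log(M/\delta))$.

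**Case $d^2\le M\le2^S$.** By Hoeffding's inequality, at most a fraction $e^{-n/200}$ of sign vectors have inner product above $n/10$ with a given one. Greedy selection thus gives a set $\mathcal C\subseteq\{\pm1\}^n$, with pairwise inner products at most $n/10$, of size
$$M_0=\min\{\lfloor M/d\rfloor,\lceil e^{n/200}\rceil\}\ge2.$$
Use one reward for each arm $x$ and each $v\in\mathcal C$, with bonus $1$ only at $x$. If all $\theta_x$ lie in $\mathcal C$, successful outputs identify $\theta$.

Draw $\theta$ uniformly from $\mathcal C^d$. Obtain $\theta'$ by changing a uniform arm to a uniform different element of $\mathcal C$. Let $\mathcal A$ be the event that the outputs identify $\theta$. The same disjointness argument gives $p=\delta/(d(M_0-1))$. Moreover,
$$d(M_0-1)\ge2M_0\ge\min\{\sqrt M,e^{S/1600}\}\ge M^{1/1600}.$$
So again $\log(1/p)=\Omega(\log(M/\delta))$. This proves the announced half of Proposition 3.2.

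### C.3 Hidden classes

A learner for hidden classes also handles announced ones. It remains to prove the bound with $\log D$ in place of $\log(M/\delta)$, and one reward suffices for this.

Draw $\theta'$ by marking a uniform set of $\lfloor d/2\rfloor$ arms. Obtain $\theta$ by marking one further uniform arm $X$. Given $\theta$, the arm $X$ is uniform among its marked arms, so $\mathbb P(X=x\mid\theta)\le2/d$.

Define a reward from $\theta'$ alone. Take $v=\mathbf 1$ and $b_0=0$. Give bonus $5\epsilon$ to the arms unmarked in $\theta'$, and bonus $0$ to the others. Under $\theta$, arm $X$ is worth $10\epsilon$ and every other arm is worth $5\epsilon$.

Let $\mathcal A$ be the event that the learner, shown this reward after exploration, outputs a policy that chooses $X$. Then $\mathbb P_\theta(\mathcal A)\ge3/4$. Under $\theta'$, neither the data nor the reward depends on $X$, which is uniform over at least $d/2$ arms. Hence $\mathbb E\,\mathbb P_{\theta'}(\mathcal A)\le2/d$.

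Because the reward is hidden, the law of exploration depends only on the instance. Lemma C.1 therefore applies with $p=2/d$ and gives $K=\Omega(SAH^3\epsilon^{-2}\log D)$. Together with Section C.2, this proves Proposition 3.2. ∎

## D Additional lemmas

**Proof of Lemma 2.1.** Write $d_h=W(s_h)-P_{x_h}W$. Since $\mathbb E^\pi\sum_hd_h=W(s_1)$, we have $\Delta=\mathbb E^\pi\sum_h|d_h|$. Telescoping $W^2$ gives
$$\mathbb E^\pi\sum_h\mathrm{Var}_{x_h}W\le\mathbb E^\pi\sum_h\big[W(s_h)^2-(P_{x_h}W)^2\big]\le2\Delta.$$

Let $U$ be the positive or the negative part of $W$. By convexity, $U(s_h)\le P_{x_h}U+|d_h|$. In particular $\mathbb E^\pi U(s_h)\le\Delta$ for every $h$.

The function $\varphi(y)=(y+\alpha^2)\log(1+y/\alpha^2)$ is convex and increasing on $[0,1]$, with $\varphi(0)=0$ and $\varphi'\le3\Lambda$. Put $J_x=P_x\varphi(U)-\varphi(P_xU)$. Telescoping $\varphi(U)$ gives
$$\mathbb E^\pi\sum_hJ_{x_h}\le\mathbb E^\pi\sum_h\big[\varphi(U(s_h))-\varphi(P_{x_h}U)\big]\le3\Lambda\Delta.$$

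Let $P'$ be the law with density proportional to $U+\alpha^2$ with respect to $P_x$. Then $J_x=(P_xU+\alpha^2)\,\mathrm{KL}(P'\|P_x)$. Pinsker's inequality gives $(\mathrm{Dev}_xU)^2\le2(P_xU+\alpha^2)J_x$. By Cauchy–Schwarz,
$$\mathbb E^\pi\sum_h\mathrm{Dev}_{x_h}U\le\sqrt{2H(\Delta+\alpha^2)\cdot3\Lambda\Delta}\le3\sqrt{H\Lambda}\,(\Delta+\alpha^2).$$
Since $\mathrm{Dev}$ is subadditive, adding the bounds for the two parts of $W$ and the variance bound proves the lemma. ∎
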